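# Deterministic Real-Time Smart Meter Privacy via the Stern–Brocot Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least worst-case information leakage rate of a smart meter is determined for batteries operated in real time by a deterministic policy. For every peak consumption $\alpha$ and battery capacity $\beta$ the rate is $\ell(\lambda)$, where $\lambda=(\beta+1)/\alpha$ and $\ell$ is obtained from the root of a polynomial generated by the Stern–Brocot tree. An exact forecast of $\varphi\le\lambda-1$ steps lowers the rate to $\ell(\lambda+\varphi)$. The function $\ell$ extends to a continuous, strictly decreasing function whose derivative vanishes almost everywhere. It has a logarithmic cusp to the left of every rational and is exponentially flat to the right.

## I. Introduction

The readings of a smart meter reveal the activity of a household to the utility provider. A rechargeable battery hides part of this activity, because the energy requested from the grid then need not equal the energy consumed [1]. Optimal causal charging policies have been studied for known i.i.d. and Markov consumption laws [2]. The effect of a finite prediction horizon has been studied numerically under a different privacy measure [3].

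Arrieta and Esnaola [4] obtained guarantees that hold for every consumption law by adapting the permuting channel codes of Ahlswede and Kaspi [5]. Let $\alpha$ be the peak consumption, $\beta$ the battery capacity and $\lambda=(\beta+1)/\alpha$. For $\lambda\ge1$ their block policy leaks at most $1/\lfloor\lambda\rfloor$ bits per step, and no policy guarantees less than $1/\lceil\lambda\rceil$. The analysis is extended to energy prices in [6], where the bounds without a cost constraint again meet at integer $\lambda$.

The guarantee of [4] is a staircase in $\lambda$, and the policy behind it must know the consumption $\lfloor\lambda\rfloor-1$ steps in advance. The staircase suggests that the fractional part of $\lambda$ buys no privacy. We ask what this fractional part is really worth to a policy that sees no further ahead than the block policy does.

We answer this exactly for deterministic policies, which are the policies defined in [4]. For all $\alpha$ and $\beta$, the optimal real-time rate is an explicit number $\ell(\lambda)$ computed by running Euclid's algorithm on $\beta+1$ and $\alpha$. Each step of forecast, up to $\lfloor\lambda\rfloor-1$ steps, is worth exactly $\alpha$ units of capacity. Every increase of $\lambda$ helps, but the staircase does not disappear: the graph of $\ell$ has an infinitely steep drop followed by an infinitely flat tread at every rational number.

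The closest earlier result is due to Ahlswede, Ye and Zhang [7]. For $\alpha=1$, a battery policy is one of their binary ordering machines with unlimited memory of the past. They found the optimal rate as the root of a trinomial in which box size and look-ahead enter through their sum. The case $\alpha=1$ of our rate formulas is therefore theirs, and in that case $\lambda$ is always an integer. Our construction for general $\lambda$ combines Tunstall's rule of extending a heaviest leaf [8] with the Stern–Brocot recursion [9]. The main work is the converse.

Logarithms are to base 2, $t^+=\max(t,0)$, and intervals of energy values consist of integers.

## II. Battery System Model

Fix integers $\gamma\ge\alpha\ge1$ and $\beta\ge0$, and put $N=\beta+1$, so that $\lambda=N/\alpha$. At time $t=1,\dots,n$ the user consumes $x_t\in\{0,\dots,\alpha\}$ and the energy management unit (EMU) requests $y_t\in\{0,\dots,\gamma\}$. From a fixed initial state $s_0\in\{0,\dots,\beta\}$ the battery evolves as
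$$s_t=s_0+\sum_{k=1}^t(y_k-x_k).$$

**Definition 1.** A *stable policy* is a map $\mathbf x\mapsto\mathbf y$ for which $0\le s_t\le\beta$ for all $\mathbf x$ and $t$. It has *forecast* $\varphi\in\{0,1,\dots\}$ if each $y_t$ depends only on the $x_k$ with $k\le t+\varphi$. It is *real-time* if $\varphi=0$.

**Definition 2.** The *optimal worst-case information leakage rate* is
$$\mathcal L_n(\alpha,\beta,\varphi)=\min\max\frac1n I(X^n;Y^n),$$
where the minimum is over stable policies with forecast $\varphi$ and the maximum is over all laws of $X^n$.

Since a policy is a map, $\max I(X^n;Y^n)$ is the logarithm of the number of request sequences it can produce.

### A. Profiles and the Stern–Brocot tree

Our policies work in rounds of variable duration. A profile lists the durations of the possible outcomes of a round.

**Definition 3.** A *profile* $S$ is a finite multiset of nonnegative integers. Its members are *leaves* and their values are *depths*. The *graft* $S\circ R$ is obtained from $S$ by deleting one leaf of least depth $d$ and inserting a leaf $d+e$ for each $e\in R$.

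With $W_S(z)=\sum_{d\in S}z^d$ we have
$$W_{S\circ R}(z)=W_S(z)-z^{\min S}\bigl(1-W_R(z)\bigr).\tag{1}$$

Fractions $p/q<p'/q'$ are *neighbours* if $p'q-pq'=1$. Starting from $0/1$ and $1/0$, each positive rational arises exactly once as the mediant $(p+p')/(q+q')$ of two neighbours, called its *parents* [9].

**Definition 4.** Put $D(0/1)=\{0,1\}$ and $D(1/0)=\{1\}$. For neighbours $p/q<p'/q'$ put
$$D\!\left(\frac{p+p'}{q+q'}\right)=D\!\left(\frac pq\right)\circ D\!\left(\frac{p'}{q'}\right).$$
For rational $r>0$, let $z_r\in(0,1)$ solve $W_{D(r)}(z_r)=1$, and put
$$\ell(r)=-\log z_r,\qquad \Delta(r)=\max D(r).$$

The root exists and is unique because $D(r)$ has at least two leaves, all of positive depth. For integers $\kappa\ge1$,
$$D(\kappa)=\Bigl\{\Bigl\lfloor\frac{\kappa+1}2\Bigr\rfloor,\Bigl\lceil\frac{\kappa+1}2\Bigr\rceil\Bigr\},\qquad D(1/\kappa)=\{\underbrace{1,\dots,1}_{\kappa+1}\}.$$
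We call these profiles *elementary*. Some values of $\ell$ follow.

| $r$ | $D(r)$ | $\ell(r)$ |
|---|---|---|
| 1/2 | {1,1,1} | 1.585 |
| 2/3 | {1,1,2,2} | 1.450 |
| 1 | {1,1} | 1 |
| 3/2 | {1,2,3} | 0.879 |
| 5/3 | {2,2,3,3} | 0.823 |
| 2 | {1,2} | 0.694 |
| 5/2 | {2,3,3} | 0.605 |
| 3 | {2,2} | 0.5 |

**Lemma 1.** *The root $z_r$ is strictly increasing in $r$.*

*Proof.* Assign the roots $0$ and $1$ to $0/1$ and $1/0$. Suppose that neighbours $r<r'$ satisfy $z_r<z_{r'}$. By (1), the polynomial of $D(r)\circ D(r')$ is below $1$ at $z_r$ and above $1$ at $z_{r'}$. Its root therefore lies strictly between them, and the claim follows by induction. ∎

The *surplus* of $S=D(p/q)$ is $\sigma(S)=qN-p\alpha$. It is additive under mediants and has the sign of $\lambda-p/q$.

## III. Privacy Without a Forecast

In this section we prove that $\mathcal L_n(\alpha,\beta,0)\to\ell(\lambda)$ for all $\alpha$ and $\beta$.

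### A. Upper bound on the information leakage rate

Let $\xi_t=x_1+\dots+x_t$, with $x_t=0$ for $t>n$. To build a stable policy it suffices to confine $\xi_t$ to short intervals.

**Lemma 2.** *Let $K_0=\{0\}$, and let intervals $K_t$ satisfy*
$$\xi_t\in K_t,\qquad |K_t|\le N,\qquad K_t\subseteq K_{t-1}+[0,\alpha].$$
*Put $\eta_0=s_0$ and $\eta_t=\max(\eta_{t-1},\max K_t)$. Then the requests $y_t=\eta_t-\eta_{t-1}$ lie in $[0,\alpha]$ and keep $s_t$ in $[0,\beta]$.*

*Proof.* The first claim follows from $\max K_t\le\max K_{t-1}+\alpha\le\eta_{t-1}+\alpha$. Since $\min K_t$ is nondecreasing, induction gives $\max K_t\le\eta_t\le\min K_t+\beta$. Hence $s_t=\eta_t-\xi_t\in[0,\beta]$. ∎

**Theorem 1.** *For all $\alpha$, $\beta$, $s_0$ and $n$,*
$$\mathcal L_n(\alpha,\beta,0)\le\Bigl(1+\frac{\Delta(\lambda)}n\Bigr)\ell(\lambda).$$

*Proof.* Say that the EMU has *slack* $c\ge0$ at time $t$ if the interval $J=K_{t-1}+[0,\alpha]$ has at most $N+\alpha-c$ points. At time $1$ it has slack $0$.

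An elementary profile $S=\{d_1,\dots,d_m\}$ satisfies $\sigma(S)=(m-1)(N+\alpha)-\alpha\sum_kd_k$. Suppose that the EMU has slack $c$, and let integers $c_k\ge0$ satisfy
$$\sum_kc_k\le c+\sigma(S).\tag{2}$$
Then $J$ can be cut into consecutive, possibly empty, intervals $J_k$ with
$$|J_k|\le(N+\alpha-d_k\alpha-c_k)^+,\tag{3}$$
because these bounds sum to at least $N+\alpha-c$. The EMU selects the piece $J_k$ that contains $\xi_t$ and sets $K_{t+\tau}=J_k+[0,\tau\alpha]$ for $0\le\tau<d_k$. These intervals satisfy the hypotheses of Lemma 2, and at time $t+d_k$ the EMU has slack $c_k$. We call this operation a *cut*. It uses no future consumption.

Call a profile $S$ *executable* if, whenever (2) holds, some finite decision tree of cuts has the same effect. That is, it starts with slack $c$, its outcomes are the leaves of $S$, and outcome $k$ takes $d_k$ steps and ends with slack $c_k$.

If $L$ and $R$ are executable profiles of neighbours and $\sigma(R)\le0$, then $L\circ R$ is executable. Indeed, let $C$ be the total slack prescribed for the inserted leaves. Execute $L$, prescribing slack $C-\sigma(R)$ for the deleted leaf, and execute $R$ if that outcome occurs.

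If $D(\lambda)$ is not elementary, then $\lambda$ lies between neighbours of the form $\kappa,\kappa+1$ or $1/(\kappa+1),1/\kappa$. It is reached from them by mediants whose right parents exceed $\lambda$. Thus $D(\lambda)$ is always executable. Its surplus is zero, so it can be executed repeatedly with all initial and final slacks equal to $0$.

The requests $y_1,\dots,y_n$ are determined by the outcomes of the rounds, up to the first round at which the total depth reaches $n$. These outcome sequences form a prefix-free set. Since $W_{D(\lambda)}(z_\lambda)=1$, their weights $z_\lambda^{\text{total depth}}$ sum to at most $1$. Each total depth is less than $n+\Delta(\lambda)$, so there are at most $z_\lambda^{-n-\Delta(\lambda)}$ sequences. ∎

### B. Tightness of the upper bound

**Theorem 2.** *For all $\alpha$, $\beta$, $s_0$ and $n$,*
$$\mathcal L_n(\alpha,\beta,0)\ge\ell(\lambda)-\frac3n.$$

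The proof constructs a function $B(c)$ that measures the fraction of future request sequences saved by slack $c$. It is built backwards along Euclid's algorithm.

Fix $z=z_\lambda$. A leaf of depth $d$ has *weight* $z^d$. Write $\omega_1(S)\ge\omega_2(S)\ge\cdots$ for the weights of $S$ and $W(S)$ for their sum, with $\omega_1(\emptyset)=0$. Grafting onto $S$ never increases $\omega_1(S)$.

**Definition 5.** A *stage* $(L,a,R,b)$ consists of two profiles and integers $a>0$, $b\ge0$. We write $u=W(L)-1$ and $v=1-W(R)$. If $b>0$, put
$$j=\lceil a/b\rceil-1,\quad L_0=L,\quad L_{i+1}=L_i\circ R,\quad a_i=a-ib,\quad u_i=W(L_i)-1.$$
The *next stage* is $(L',a',R',b')=(L_j,\,a_j,\,L_{j+1},\,b-a_j)$. Primes denote its quantities.

We have $0<a'\le b$ and $b=a'+b'$, so the process ends at a stage with $b=0$. We consider only the stages generated as follows.

* If $\lambda>1$, start from $(\{0,0\},N+\alpha,\{1\},\alpha)$. The second stage has profiles $D(\kappa)$ and $D(\kappa+1)$, where $\kappa=\lceil\lambda\rceil-1\ge1$.
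* If $\lambda\le1$, start from $(L,(\gamma+1)N-\alpha,\emptyset,N)$, where $L$ has $\gamma+2$ leaves of depth $1$. The second stage has profiles $D(1/\kappa)$ and $D(1/(\kappa-1))$, where $\kappa=\lfloor1/\lambda\rfloor+1\ge2$.

From the second stage on, $L=D(r)$ and $R=D(r')$ for neighbours $r<\lambda\le r'$, with $a=\sigma(L)$ and $b=-\sigma(R)$. Using Lemma 1, we see that $u>0$ and $0\le v\le1$ at every stage, and that $v=0$ at the last. The leaves of $R$ always have positive depth.

At a stage with $b>0$ put $\theta=\omega_1(L')$ and $h=\theta v$. By (1),
$$u_i=u_{i+1}+\omega_1(L_i)\,v,\qquad u'+v'=h.\tag{4}$$
In particular $v'\le h\le v$.

**Lemma 3.** *At every stage with $b>0$:*

(a) $h\le\min(1/2,\,1-z)$ *and* $\theta(1+v)\le1$;

(b) *if $R\ne\{1\}$, then* $\theta\,(1+\omega_1(R))\le1$.

*Proof.* We always have $\theta\le z$. If $\lambda\le1$, then $z\le1/2$ and all claims follow.

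Let $\lambda>1$. Then $v\le1-z$ at the first stage, and hence at all stages. Thus $h\le z(1-z)$ and $\theta(1+v)\le z(2-z)\le1$, which proves (a). Part (b) concerns the second and later stages, whose profiles are of the form $D(r)$ with $\kappa\le r\le\kappa+1$.

If $\kappa=2d-1$, all these profiles have least depth at least $d$. Hence
$$\theta(1+\omega_1(R))\le z^d+z^{2d}\le z^d+z^{d+1}=W(D(\kappa+1))\le1.$$

If $\kappa=2d$, then $2z^{d+1}=W(D(\kappa+1))\le1$. All the profiles except $D(\kappa)=\{d,d+1\}$ have least depth at least $d+1$. So (b) is immediate unless $L'=D(\kappa)$. In that case the right profile of the third stage is $\{d+1,2d+1,2d+1\}$, and its weight is at most $1$. Also $W(D(\kappa))\ge1$ gives $1-z\le1-z^d\le z^{d+1}$. Therefore
$$\theta(1+\omega_1(R))\le z^d+z^{2d+1}\le z^{d+1}+2z^{2d+1}\le1.\qquad∎$$

An *allocation* on $S$ assigns an integer $c_k\ge0$ to each leaf. Given a function $B$, its *value* is $\sum_k\omega_k(S)B(c_k)$. Let $G(S;c)$ be the largest value of an allocation with total at most $c$. We write $G'$ when the function is $B'$.

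**Definition 6.** A *potential* for a stage is a nondecreasing function $B:\{0,1,\dots\}\to[0,1]$ with $B(0)=0$ such that

* (P1) $G(L;c+a)\le u+B(c)$ for all $c\ge0$;
* (P2) $B(c+b)=v+G(R;c)$ for all $c\ge0$;
* (P3) $B(c)\le\omega_1(L)\,v$ for $0\le c<b$.

The last stage has the potential $B\equiv0$. The next lemma then provides one for every stage.

**Lemma 4.** *Let $b>0$ and let $B'$ be a potential for the next stage. Define $B(c)=B'(c)$ for $c<b$, and define $B$ recursively by (P2) for larger arguments. Then $B$ is a potential, and*
$$G(L_i;c+a_i)\le u_i+B(c)\qquad(0\le i\le j,\ c\ge0).\tag{5}$$

*Proof.* Take an allocation on $R'=L'\circ R$ and move everything on the inserted leaves back to the deleted leaf. Since $W(R)\le1$, the value does not decrease. Hence
$$B'(b)=v'+G'(R';a')\le v'+G'(L';a')\le v'+u'=h.\tag{6}$$
This gives (P3). Since $h\le v$, it also shows that $B$ is nondecreasing. Induction gives $B\le1$. Moreover $G(R;c)\le B(c)$, so
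$$B(c+b)\le B(c)+v.\tag{7}$$

It remains to prove (5), whose case $i=0$ is (P1). We use downward induction on $i$ and, for fixed $i$, induction on $c$. Write $\omega_k=\omega_k(L_i)$. Take an allocation on $L_i$ with total at most $c+a_i$ and value $V$. By rearrangement we may assume $c_1\ge c_2\ge\cdots$.

If $c_1\le c$, then $V\le(1+u_i)B(c)\le u_i+B(c)$. Assume from now on that $c_1>c$. When $c_1\ge b$, expanding $B(c_1)$ by (P2) gives
$$V\le\omega_1v+G(L_{i+1};c+a_i-b).\tag{8}$$

*Case 1: $i=j$ and $c<b$.* If $c_1<b$, all arguments are below $b$, and the claim is (P1) for $B'$. If $c_1\ge b$, then $c\ge b'$. By (8) and (P2) for $B'$,
$$V\le h+G'(R';c-b')=h-v'+B'(c)=u'+B(c).$$

*Case 2: $i=j$ and $c\ge b$.* First let $R=\{1\}$. The function $\Phi=1-B$ then satisfies $\Phi(t+b)=z\Phi(t)$, and the claim reads $\sum_k\omega_k\Phi(c_k)\ge\Phi(c)$. By induction on $c$,
$$\sum_k\omega_k\Phi(c_k)\ge z\Bigl[\omega_1\Phi(c_1-b)+\sum_{k\ge2}\omega_k\Phi(c_k)\Bigr]\ge z\Phi(c-b)=\Phi(c).$$

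Now let $R\ne\{1\}$ and put $e=c_1-c$, so that $1\le e\le a'\le b$. The other leaves hold at most $a'-e<b$ in total. Placing $e$ on the first leaf and using (P1) for $B'$ at $0$ gives
$$\sum_{k\ge2}\omega_kB(c_k)\le u'-\theta B'(e).\tag{9}$$
We also claim that
$$B(c+e)\le B(c)+B'(e)+\omega_1(R)\,v.\tag{10}$$
Take an allocation attaining $G(R;c-b+e)$. Remove $e$ units from it, or all units if there are fewer, emptying the leaves one at a time. The leaf that supplies the $e$-th unit, if there is one, loses value at most $\omega_1(R)v$ by (7). Every other affected leaf held fewer than $e\le b$ units, so together these leaves had value at most $B'(e)$. What remains has total at most $c-b$. Now (P2) gives (10).

Combining (9), (10), the inequality $v\le B(c)$ and Lemma 3(b),
$$V\le u'+\theta B(c)+\theta\,\omega_1(R)\,v\le u'+B(c).$$

*Case 3: $i<j$ and $c_1\ge b$.* The claim follows from (8), (4) and the induction hypothesis for $i+1$.

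*Case 4: $i<j$ and $c_1<b$.* All arguments, including $c$, are below $b$, where $B=B'\le h$. Hence $V\le(1+u_i)h$, and we are done if $u_i(1-h)\ge h$. By (4) and Lemma 3(a), this holds in two situations:

* $i\le j-2$, since then $u_i\ge2h$;
* $\omega_1>\theta$, since then $\omega_1\ge\theta/z$ and so $u_i\ge h/z$.

We may thus assume that $i=j-1$ and $\omega_1=\theta$. Then
$$u_i=h+u',\qquad a_i=2a'+b'.$$
The profile $L'=L_i\circ R$ has a leaf of weight $\theta$, and the inserted leaves are lighter. Hence $\omega_2=\theta$. So $L'$ consists of a copy of $R$ with weights scaled by $\theta$, leaf 2 of $L_i$, and the leaves $k\ge3$ of $L_i$. Let $L^-$ be $L'$ without leaf 2. Then $R'$ consists of $L^-$ and a further copy of $R$ scaled by $\theta$.

If $c_1<b'$, then (P3) for $B'$, Lemma 3(a) and $v'\le\min(v,u_i)$ give
$$V\le(1+u_i)\,\theta v'\le(1+u_i)\frac{v'}{1+v'}\le u_i.$$

If $c_1\ge b'$, then (P2) for $B'$ gives $B(c_1)=v'+V_1+\theta V_2$. Here $V_1$ is the value of an allocation on $L^-$ with total $e$, and $V_2$ is the value of an allocation on $R$ with total $f$, where
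$$e+f\le c_1-b'<a'.$$
Put $V_3=\sum_{k\ge3}\omega_kB(c_k)$, $g=\sum_{k\ge3}c_k$ and $t=(c_2+e-a')^+$. By (P1) for $B'$,
$$\theta B(c_2)+V_1\le u'+B'(t).$$
Substituting this into $V=\theta B(c_1)+\theta B(c_2)+V_3$ yields
$$V\le\theta h+\theta(1-\theta)B(c_2)+\theta B'(t)+\theta^2V_2+V_3.\tag{11}$$

Suppose first that $c_2+e\ge a'$. Then $t+f+g\le c+a_i-b'-a'=c+a'$. A second application of (P1) for $B'$, with $t$ on leaf 2, gives $\theta B'(t)+\theta V_2+V_3\le u'+B(c)$. By (11),
$$V\le\theta(2-\theta)h+u'+B(c)\le u_i+B(c).$$

Suppose instead that $c_2+e<a'$. Then $t=0$, and $f$ and all $c_k$ with $k\ge2$ are below $a'$. Put $\mu=B'(a')$, so that
$$B(c_2)\le\mu,\qquad V_2\le(1-v)\mu,\qquad V_3\le(1+u_i-2\theta)\mu.$$
By (6) we have $\mu\le h\le\theta$. By (P1) for $B'$ at $0$ we have $\theta\mu\le u'$, and hence $h\mu\le u'$. Therefore (11) gives
$$\begin{aligned}V&\le\theta h+(1-\theta)\mu+(1-\theta)h\mu+u'\mu\\&\le\theta h+(1-\theta)h+(1-\theta)u'+\theta u'=u_i.\qquad∎\end{aligned}$$

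*Proof of Theorem 2.* Let $B$ be the resulting potential for the first stage, and let $\Phi=1-B$. We first show that, for $1\le m\le\gamma+1$, $0\le c<N$ and $c_k\ge0$,
$$\sum_{k=1}^mc_k\le c+(m-1)N-\alpha\quad\Longrightarrow\quad z\sum_{k=1}^m\Phi(c_k)\ge\Phi(c).\tag{12}$$

Let $\lambda\le1$. For $m\ge\kappa+1$, (12) is (5) for the profile with $m$ leaves of depth $1$. For $m=\kappa$, it follows from (P2) for the second stage, whose potential agrees with $B$ below $N$. For $m<\kappa$ the hypothesis cannot hold, since $(\kappa-1)N\le\alpha$.

Let $\lambda>1$. Property (P1) says that $\Phi(e_1)+\Phi(e_2)\ge\Phi\bigl((e_1+e_2-N-\alpha)^+\bigr)$. It follows by induction on $m$ that
$$\sum_{k=1}^me_k\le c+(m-1)(N+\alpha)\quad\Longrightarrow\quad\sum_{k=1}^m\Phi(e_k)\ge\Phi(c).$$
Indeed, if $e_1+e_2\le N+\alpha$, the first two terms already sum to at least $1$. Otherwise merge $e_1$ and $e_2$ into $e_1+e_2-N-\alpha$. Taking $e_k=c_k+\alpha$ and using $\Phi(t+\alpha)=z\Phi(t)$ gives (12).

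Now fix a stable real-time policy. For each request prefix $\mathbf y^t$ that occurs, let $A(\mathbf y^t)$ be the set of states $s_t$ that occur with it. Put $c(\mathbf y^t)=N-|A(\mathbf y^t)|$.

The prefix does not depend on $x_{t+1}$. So every element of $A(\mathbf y^t)-[0,\alpha]$ occurs as $s_t-x_{t+1}$, and there are at least $|A(\mathbf y^t)|+\alpha$ such elements. Each lies in $A(\mathbf y^ty)-y$ for one of the $m$ requests $y$ that can follow. Hence
$$\sum_yc(\mathbf y^ty)\le c(\mathbf y^t)+(m-1)N-\alpha.$$
By (12), the sum of $\Phi(c(\mathbf y^t))$ over all prefixes of length $t$ grows by a factor of at least $1/z$ at each step. Since $\Phi\le1$, the policy produces at least $z^{-n}\Phi(N-1)$ request sequences.

If $\lambda\le1$, then $\Phi(N-1)\ge1-h\ge1/2$. If $\lambda>1$, then $W(D(\kappa))\ge1$ gives $z^{\lfloor(\kappa+1)/2\rfloor}\ge1/2$, so
$$\Phi(N-1)\ge\Phi\bigl((\kappa+1)\alpha\bigr)=z^{\kappa+1}\ge1/8.\qquad∎$$

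## IV. Privacy With a Forecast

We now show that $\mathcal L_n(\alpha,\beta,\varphi)\to\ell(\lambda+\varphi)$ whenever $\varphi\le\lambda-1$.

### A. Upper bound on the information leakage rate

**Theorem 3.** *If $\varphi\le\lambda-1$, then*
$$\mathcal L_n(\alpha,\beta,\varphi)\le\Bigl(1+\frac{\varphi+\Delta(\lambda+\varphi)}n\Bigr)\ell(\lambda+\varphi).$$

*Proof.* Generate the intervals $K_t$ of Theorem 1 with $N+\varphi\alpha$ in place of $N$. Since $\lambda+\varphi\ge2\varphi+1$, every cut has two pieces, and both depths are at least $\varphi+1$. Let $t<t'$ be consecutive times of cuts. By (3),
$$|K_\tau|\le N+(\varphi+1)\alpha-(t'-\tau)\alpha\qquad(t\le\tau<t').$$
Thus $|K_\tau|\le N$ for $t\le\tau<t'-\varphi$. In particular this holds at the time of every cut.

The interval $K_{t'}$ is an initial or a final segment of $K_{t'-1}+[0,\alpha]$. For $t'-\varphi\le\tau<t'$, replace $K_\tau$ by its initial or final segment, respectively, with $\min(|K_\tau|,|K_{t'}|)$ points.

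The new interval still contains $\xi_\tau$. In the initial case this is because $\xi_\tau-\min K_\tau$ is nondecreasing for $t\le\tau\le t'$. In the final case the same is true of $\max K_\tau-\xi_\tau$. The retained endpoints are unchanged and the lengths grow by at most $\alpha$ per step, so the inclusions in Lemma 2 are preserved.

All intervals now have at most $N$ points, and the interval at time $\tau$ depends only on $x_1,\dots,x_{\tau+\varphi}$. Lemma 2 gives a stable policy with forecast $\varphi$. Its requests are determined by the cuts up to time $n+\varphi$, and the count in Theorem 1 applies. ∎

### B. Tightness of the upper bound

**Theorem 4.** *For every $\varphi\ge0$,*
$$\mathcal L_n(\alpha,\beta,\varphi)\ge\ell(\lambda+\varphi)-\frac3n.$$

*Proof.* Given a stable policy with forecast $\varphi$, request $0$ at times $t\le\varphi$ and $y_{t-\varphi}$ at times $t>\varphi$. This is a real-time policy with no more request sequences than the given one. From the initial state $s_0+\varphi\alpha$, its state at time $t$ is
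$$s_{(t-\varphi)^+}+\varphi\alpha-\bigl(\xi_t-\xi_{(t-\varphi)^+}\bigr)\in[0,\beta+\varphi\alpha].$$
Apply Theorem 2 with capacity $\beta+\varphi\alpha$. ∎

Let $l=\lfloor\lambda\rfloor\ge1$. The block policy of [4] has forecast $l-1$ and guarantees the rate $1/l=\ell(2l-1)$. The best deterministic policy with that forecast has rate $\ell(\lambda+l-1)$. By Lemma 1, the guarantee of [4] is optimal in this class if and only if $\alpha$ divides $\beta+1$.

## V. Dependence on the Battery Size

The identity $\ell(2d-1)=1/d$ and monotonicity give $\ell(\lambda)\sim2/\lambda$ for large $\lambda$. On small scales $\ell$ resembles Minkowski's question mark function. The last step of the following proof adapts the continued fraction approach that Salem used for that function [10].

**Theorem 5.** *The function $\ell$ extends to a continuous, strictly decreasing function on $(0,\infty)$ whose derivative vanishes almost everywhere. Let $r=p/q>0$ be in lowest terms, let $L$ be the profile of its left parent, and let $d=\min D(r)$. As $\varepsilon\downarrow0$,*
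$$\ell(r-\varepsilon)-\ell(r)\sim\frac{\ell(r)\log W_L(z_r)}{\log(1/\varepsilon)},\qquad \log\bigl(\ell(r)-\ell(r+\varepsilon)\bigr)\sim-\frac{d\,\ell(r)}{q^2\varepsilon}.\tag{13}$$

*Proof.* Put $T=D(r)$. Starting from either parent of $r$ and repeatedly taking the mediant with $r$ gives fractions $r_k$ with $|r_k-r|\sim1/(kq^2)$. By monotonicity it suffices to prove (13) along these two sequences.

On the left, $D(r_k)=D(r_{k-1})\circ T$. By (1), the total weight of $D(r_k)$ at $z_r$ equals $W_L(z_r)>1$ for every $k$. The profile has $\Theta(k)$ leaves. Their depths lie in $[m_k,m_k+C]$, where $m_k=\min D(r_k)$ and $C=\max(L\cup T)$. Hence $m_k=(\log k)/\ell(r)+O(1)$. Put $\delta_k=\ell(r_k)-\ell(r)$. The equation $\sum_{e\in D(r_k)}z_r^e2^{-e\delta_k}=1$ gives
$$m_k\delta_k\le\log W_L(z_r)\le(m_k+C)\delta_k,$$
which proves the first estimate.

On the right, $D(r_k)=T\circ D(r_{k-1})$. Let $R$ be the profile of the right parent and write $\zeta=z_{r_k}$. Iterating (1) gives
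$$\bigl(W_T(\zeta)-1\bigr)\sum_{i=0}^{k-1}\zeta^{di}=\zeta^{dk}\bigl(1-W_R(\zeta)\bigr).$$
For $k\ge1$ we have $z_r<\zeta\le z_{r_1}<1$. So the geometric sum and $1-W_R(\zeta)$ both lie between positive constants, and therefore $\zeta-z_r=\Theta(\zeta^{dk})$. It follows that $\zeta\to z_r$ and $\log(\ell(r)-\ell(r_k))\sim-dk\,\ell(r)$, which proves the second estimate. In particular $\ell$ has no jump at a rational.

Now fix an irrational $\rho>0$ and follow the nested pairs of neighbours $r<\rho<r'$. Let $z$ be the supremum of the $z_r$, and put $u=W_{D(r)}(z)-1>0$ and $v=1-W_{D(r')}(z)>0$. Each endpoint is replaced by the mediant infinitely often.

A replacement of $r$ exchanges a shallowest leaf for deeper ones, so $\min D(r)\to\infty$. After a replacement of $r'$, (1) shows that the new value of $u+v$ is $z^{\min D(r)}$ times the old value of $v$. Thus, at the end of the $M$-th run of consecutive replacements of $r'$, the sum $u+v$ is $O(\delta^M)$ for every $\delta>0$.

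Once all depths are positive, we have $1+u\ge z/z_r$ and $1-v\le z/z_{r'}$. Hence
$$\ell(r)-\ell(r')\le\log\frac{1+u}{1-v}=O(\delta^M).\tag{14}$$
So $\ell$ has no jump at $\rho$ either, and it extends continuously. The extension is strictly decreasing by Lemma 1.

The fractions in (14) are consecutive convergents of $\rho$ with index $2M+O(1)$, and $r'-r$ is the reciprocal of the product of their denominators. For almost every $\rho$ these denominators grow at most exponentially in the index [11]. For such $\rho$, (14) gives $(\ell(r)-\ell(r'))/(r'-r)\to0$. A monotone function is differentiable almost everywhere, so $\ell'=0$ almost everywhere. ∎

The asymmetry in (13) is already visible at $r=1$. As $\alpha\to\infty$, the optimal real-time rates for $\beta=\alpha-2$, $\alpha-1$ and $\alpha$ are, respectively,
$$1+\frac{\log(3/2)+o(1)}{\log\alpha},\qquad1,\qquad1-2^{-(1+o(1))\alpha}.$$

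## VI. Conclusion

For deterministic battery policies we have found the optimal worst-case leakage rate in real time for every $\alpha$ and $\beta$, and with every forecast of at most $\lambda-1$ steps. The rate is governed by the continued fraction of $\lambda$ and is a singular function of it.

Two cases are not settled here. For longer forecasts we prove only the lower bound of Theorem 4. Randomized policies are not covered, and they can leak less mutual information. For $\alpha=\beta=1$, the probabilistic trapdoor channel is a randomized real-time policy, and its capacity is at most $\log(3/2)$ [12], which is below $\ell(2)$.
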